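# Estimating delayed exposure effects on recurrent events without a parametric model for death

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural nested rate models describe how a time-varying exposure changes the rate of a recurrent event among survivors. Existing inference for their delayed effects needs a correct parametric model for the effect of exposure on death. We remove this requirement with an estimating equation that is insensitive, to first order, to errors in the risk set weights. Under second-order conditions on the nuisance estimates, its solution is root-$n$ asymptotically linear in two settings. In the first, zero exposure has positive probability and no model for death is imposed. In the second, the effect on log survival is polynomial in dose, with coefficients that are arbitrary functions of time and history. For a continuous exposure whose effect on death is only $s$-smooth, and whose density is of order $a^{\gamma-1}$ at dose $a$, a lag $m$ covered by the baseline period is estimated at the rate $n^{-(2s+m\gamma)/(4s+3m\gamma)}$. With neither smoothness nor positivity the rate is $n^{-1/3}$. We also treat lags that exceed the baseline period, and we prove matching lower bounds for all the nonparametric rates.

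## 1 Introduction

Exposures such as air pollution vary over time and may affect both repeated hospitalizations and survival. Lowering an exposure therefore changes who remains at risk, as well as how often those at risk are hospitalized. An analysis of delayed effects has to account for both changes, although the way exposure acts on mortality is rarely known.

Structural nested models for survival probabilities were developed by Picciotto et al. (2012) and Seaman et al. (2020), and extended to competing risks by Li et al. (2026). Dukes et al. (2019) gave doubly robust estimators of a hazard difference. Lewis and Syrgkanis (2021) combined g-estimation with machine learning under parametric blip functions. For recurrent events, Janvin et al. (2024) and Zhang et al. (2026) study mean counts under discrete treatment strategies, which are different targets from lagged effects on the rate among survivors.

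The closest work is Mork et al. (2025), who introduced the model studied here. Their Theorem 4.4 proves asymptotic linearity when the exposure mean and the event rate are estimated nonparametrically. The weights that restore the counterfactual risk set, however, must follow a correct parametric model, and an asymptotically linear estimator of its parameters must be supplied. In their weights, the effect of exposure on the death hazard is linear in dose, constant within each lag, and the same for every covariate history. Section 5 shows that a violation can produce a delayed effect where none exists.

In this work we keep their structural model and drop the parametric weights. We make three contributions. First, we obtain root-$n$ asymptotic linearity with nonparametrically estimated weights (Theorem 4.1). Second, we estimate the effects of continuous exposures with no functional form for mortality (Theorem 4.2). Third, we show that the resulting rates cannot be improved and that, without a functional form, root-$n$ estimation requires an atom at zero exposure (Theorem 4.3 and Corollary 4.4).

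Several ingredients are borrowed. Our backward recursion adapts the sequentially doubly robust transformations of Bang and Robins (2005), Luedtke et al. (2017) and Chernozhukov et al. (2022). Cross-fitting follows Chernozhukov et al. (2018). The extrapolation weights are equivalent kernels of polynomial regression (Fan and Gijbels, 1996); see Kennedy et al. (2017) and Graham and Pinto (2022) for related constructions with continuous treatments. The use of short durations, before selection has had time to act, is familiar from frailty models (Elbers and Ridder, 1982; Horowitz, 1999). The new step is to localize in dose only the survival residuals, so that recurrent events are still used from subjects at all doses.

Sections 2 and 3 give the notation and the model. Section 4 contains the estimator and the theorems, and Section 5 an example. Proofs are in the Supplementary Materials.

## 2 Notation and Assumptions

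We observe $n$ independent, identically distributed subjects on $[0,\tau)$, where $\tau=K+1$ and censoring is administrative. Let $D>0$ be the time of death, $Y(t)=1\{D\ge t\}$ and $Y_l=Y(l)$. The process $N(t)$ counts recurrent events and stops at $D$. In period $[l,l+1)$ a survivor has covariates $L_l$, followed by an exposure $A_l\in[0,1]$. The index runs over $l=-J,\ldots,K$, so there are $J\ge0$ baseline periods.

Let $H_l=(\bar Y_l,\bar L_l,\bar A_{l-1})$ be the history before $A_l$, and let $H_l^A=(H_l,A_l)$. Variables take a dummy value after death. Write $D_l$ and $N_l$ for the counterfactual death time and stopped counting process when all exposures after period $l$ are set to zero. We put $x^+=\max(x,0)$, and $P_0$ and $P_n$ denote population and sample means.

**Assumption 1 (Causal assumptions).**

(a) *Consistency.* We have $N_l(t)=N(t)$ for $t<l+1$, and $1\{D_l\ge t\}=Y(t)$ for $t\le l+1$. If $A_l=0$, then $(N_l,D_l)=(N_{l-1},D_{l-1})$. Every $D_l$ is positive.

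(b) *No unmeasured confounding.* On $\{Y_l=1\}$, the pair $(N_{l-1}(\cdot),D_{l-1})$ is independent of $A_l$ given $H_l$.

Let $M\le K+J$ be the largest lag of interest. The design of Mork et al. has $J=M$, with everyone alive at time zero. If exposure can influence who enters the cohort, one should take $J=0$ and include the baseline exposures in $L_0$. We cover both choices.

Lag $m$ first appears in period $k_m=(m-J)^+$. We call it **early** if $m\le\max(J,1)$ and **late** otherwise. When $J=M$, all lags are early.

## 3 Structural nested rate model

For $t\in[k,k+1)$, $0\le k\le K$, and $\max(k-M,-J)\le l\le k$, define

$$S_l(t)=P(D_l\ge t\mid H_l^A),\qquad S_l^0(t)=P(D_{l-1}\ge t\mid H_l^A).$$

The model of Mork et al. says that removing $A_l$ lowers the event rate among survivors by $\tilde\beta_{k-l}A_l$:

$$\begin{aligned}E\{dN_{l-1}(t)\mid H_l^A\}&=S_l^0(t)\eta_l(t)\,dt,\\ E\{dN_l(t)\mid H_l^A\}&=S_l(t)\lambda_l(t)\,dt,\qquad \lambda_l(t)=\eta_l(t)+\tilde\beta_{k-l}A_l.\end{aligned}\tag{1}$$

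By Assumption 1(b), $S_l^0$ and $\eta_l$ depend only on $(t,H_l)$. Iterated expectation and consistency give

$$\begin{aligned}E(S_{l+1}^0\mid H_l^A)&=S_l,& E(S_{l+1}^0\eta_{l+1}\mid H_l^A)&=S_l\lambda_l\quad(l<k),\\ E\{Y(t)\mid H_k^A\}&=S_k,& E\{dN(t)\mid H_k^A\}&=S_k\lambda_k\,dt.\end{aligned}\tag{2}$$

Here and below we often omit $t$. Conditions on functions indexed by $l$ are imposed on $\{Y_l=1\}$.

**Assumption 2 (Regularity).** There is a constant $C_0$ such that

$$|\log S_l(t)|+|\log S_l^0(t)|\le C_0(t-l^+),\qquad |\eta_l|\le C_0,\qquad|\tilde\beta_m|\le C_0.$$

In addition, $E\{Y_l\operatorname{Var}(A_l\mid H_l)\}\ge1/C_0$, and $E\{(\int_k^{k+u}dN)^3\}\le C_0u$ for $0<u\le1$.

The first inequality holds when the counterfactual death hazards are bounded.

Put $v_l=S_l^0/S_l$. The risk set weight for lag $m$ is $w_{km}=\prod_{l=k-m+1}^kv_l$. Mork et al. take $\log v_l(t)$ to be $A_l$ times a piecewise linear function of $t$ with finitely many parameters. We consider the following alternatives, in which the $\alpha_{li}$ are arbitrary functions bounded by $C_0$ and $z(a)=(1,a,\ldots,a^q)^\top$.

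**Assumption 3 (Exposure and terminal event).** One of the following holds for all $l$ and $t$.

(a) *Atom at zero.* $P(A_l=0\mid H_l)\ge1/C_0$. Nothing further is assumed about $v_l$.

(b) *Varying coefficients.* $\log v_l(t)=\sum_{i=1}^q\alpha_{li}(t,H_l)A_l^i$, and the eigenvalues of $E\{z(A_l)z(A_l)^\top\mid H_l\}$ are at least $1/C_0$.

(c) *Smoothness at zero.* For some $s,\gamma>0$, the conditional density of $A_l$ lies between $a^{\gamma-1}/C_0$ and $C_0a^{\gamma-1}$, and

$$\Big|\log v_l(t)-\sum_{i=1}^q\alpha_{li}(t,H_l)A_l^i\Big|\le C_0(t-l^+)A_l^s.\tag{3}$$

(d) *No further restriction.*

We set $q=0$ in cases (a) and (d). Case (a) includes binary, categorical and zero-inflated exposures. Case (b) with $q=1$ already contains the linear death model, and it allows arbitrary effect modification. Inequality (3) is the Taylor bound for a counterfactual hazard that is $s$-Hölder in dose.

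## 4 Estimation

### 4.1 Robust risk set estimators

Fix a lag $m$. The estimator uses the windows $[k,k+u)$ for $k$ in a set $\mathcal K$, and a dose bandwidth $b$. Table 1 gives these choices. Let $\pi=b^\gamma$ in case (c) with $m\ge1$, and $\pi=1$ otherwise.

**Table 1.** Tuning choices and rates. The last four rows refer to $m\ge1$.

| Case | $\mathcal K$ | $u$ | $b$ | Rate $r_{nm}$ |
|---|---|---|---|---|
| $m=0$, or (a) | $k_m,\ldots,K$ | $1$ | $0$ | $n^{-1/2}$ |
| (b) | $k_m,\ldots,K$ | $1$ | $1$ | $n^{-1/2}$ |
| (c), early | $k_m$ | $n^{-m\gamma/(4s+3m\gamma)}$ | $u^{2/(m\gamma)}$ | $n^{-(2s+m\gamma)/(4s+3m\gamma)}$ |
| (c), late | $k_m$ | $b^\gamma$ | $n^{-1/\{2s+(m-1)\gamma\}}$ | $n^{-s/\{2s+(m-1)\gamma\}}$ |
| (d), early | $k_m$ | $n^{-1/3}$ | $1$ | $n^{-1/3}$ |

We first construct weights that extrapolate to zero dose. Let $I_l=Y_l1\{A_l\le b\}/\pi$ and

$$\Gamma_l=E\{I_lz(A_l/b)z(A_l/b)^\top\mid H_l\},\qquad\theta_l=\Gamma_l^{-1}z(0),\qquad\kappa_l=I_l\theta_l^\top z(A_l/b),$$

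where $z\equiv1$ if $q=0$. In case (c), $\Gamma_l$ lies between two fixed positive multiples of $\int_0^1z(x)z(x)^\top x^{\gamma-1}dx$. Hence in every case $\theta_l$ and $E(I_l\mid H_l)$ are bounded uniformly in $n$, and

$$E(\kappa_l\mid H_l)=1,\qquad E(\kappa_lA_l^i\mid H_l)=0\quad(1\le i\le q).\tag{4}$$

On $\{Y_l=0\}$ we set $\kappa_l=v_l=1$ and set the other nuisance functions indexed by $l$ to zero. The same convention applies to their estimates.

For $t\in[k,k+u)$ write $j=k-m$. Define pseudo-outcomes for counterfactual survival by

$$T_{k+1}=Y(t),\qquad T_l=S_l^0+\kappa_l(v_lT_{l+1}-S_l^0),\quad l=k,\ldots,j+1.\tag{5}$$

Let $W_l=\prod_{i=j+1}^lv_i$, with $W_j=1$, and read $\eta_{k+1}(t)$ as zero. As in Mork et al., let $\mu_{km}(t)=E(A_j\mid H_j,D_j\ge t)$ and $\Delta_{km}=A_j-\mu_{km}$. Our estimating function is

$$\psi_m(\beta)=\frac1u\sum_{k\in\mathcal K}\int_k^{k+u}\Delta_{km}\Big\{W_k\,dN(t)+\sum_{l=j}^kW_lT_{l+1}(\eta_{l+1}-\eta_l-\beta_{k-l}A_l)\,dt\Big\}.\tag{6}$$

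If every $\kappa_l$ is replaced by one, then $W_lT_{l+1}=w_{km}Y(t)$. The sum telescopes, and at $\tilde\beta$ we recover the residual of Mork et al. The factors $\kappa_l$ remove the first-order effect of estimating $v_l$. They do not multiply $dN$, which is essential for the rates in Table 1.

Split the sample into a fixed number of folds of nearly equal size. For each subject, form $\hat\psi_m$ from estimates of $(\mu,\eta,v,S^0,\theta)$ trained on the other folds. For $m=0,1,\ldots$ in turn, let $\hat\beta_m$ solve the linear equation

$$P_n\hat\psi_m(\hat\beta_0,\ldots,\hat\beta_{m-1},\beta_m)=0.\tag{7}$$

In case (d) we take $\hat\kappa_l=\hat v_l=1$. Only $\hat\mu_{km}$ and $\hat\eta_j$ then enter (7), and the unused functions may be regarded as known.

### 4.2 Asymptotic results

Let $\Omega=\prod_{l=j+1}^k(1+I_l)$ and $\|f\|^2=u^{-1}\int_k^{k+u}P_0\{\Omega|f(t)|^2\}dt$. In cases (a) and (b) this is equivalent to the ordinary $L^2$ norm. In all cases $P_0\Omega$ is bounded, so $\|f\|$ is at most a constant times the supremum norm.

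For lag $m$, let $e_\mu,e_\eta,e_v,e_S,e_\theta$ be the estimation errors in this norm, maximized over folds and over the indices that occur in (5) and (6). Define

$$R_m=e_\eta(e_\mu+e_v)+e_\theta e_S+e_v(e_v+e_\theta).\tag{8}$$

In case (a) the last term is omitted. For $m=0$, only $e_\eta e_\mu$ remains.

**Assumption 4 (Nuisance estimates).** For each lag being estimated, the five errors are $o_p(1)$. For some constant $C_1$, the following hold with probability tending to one:

(a) $\hat\mu$, $\hat\eta$ and $\hat\theta$ are bounded by $C_1$.

(b) $|\log\hat v_l|+|\log\hat S_l^0|\le C_1(k+u-l^+)$ on $[k,k+u)$.

(c) For $A_l\le b$, $\log\hat v_l$ is a polynomial in $A_l$ of degree at most $q$ with no constant term. Its coefficients may depend on $(t,H_l)$.

Write $\psi_m=\psi_m(\tilde\beta)$, $g_{mi}=-\partial\psi_m(\beta)/\partial\beta_i$ and $G_{mi}=P_0g_{mi}$. The matrix $G$ is lower triangular.

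**Theorem 4.1 (Root-$n$ inference with nonparametric weights).** *Suppose that model (1) and Assumptions 1, 2 and 4 hold, together with Assumption 3(a) or 3(b). If $\max_mR_m=o_p(n^{-1/2})$, then $G$ is invertible and*

$$\hat\beta-\tilde\beta=(P_n-P_0)G^{-1}\psi+o_p(n^{-1/2}),\qquad\psi=(\psi_0,\ldots,\psi_M)^\top.$$

*Consequently $\sqrt n(\hat\beta-\tilde\beta)$ converges in distribution to $N\{0,G^{-1}P_0(\psi\psi^\top)G^{-\top}\}$.*

It suffices that all errors, including that of the weights, be $o_p(n^{-1/4})$. No asymptotically linear estimator of a mortality parameter is needed. The cost is two further nuisance functions, $S^0$ and $\theta$. In case (a), $\theta_l$ is an inverse propensity score. In case (b) with $q=1$, it is determined by the conditional mean and variance of $A_l$. Working with $\eta$, as in Dukes et al. (2019), also avoids the separate condition $e_\mu^2=o_p(n^{-1/2})$ of Mork et al.

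**Theorem 4.2 (No functional form for death).** *Suppose that model (1) and Assumptions 1, 2 and 4 hold. Let $m\ge1$ be any lag in case (c), or an early lag in case (d). Then*

$$\hat\beta_m-\tilde\beta_m=O_p\Big(r_{nm}+\max_{i\le m}R_i\Big).$$

*Now let $m$ be early. For this lag only, divide the value of $u$ in Table 1 by $\log n$, keeping $b=u^{2/(m\gamma)}$ in case (c). If Assumption 4 holds for this choice and $\max_{i\le m}R_i=O_p(r_{nm})$, then*

$$\hat\beta_m-\tilde\beta_m=(P_n-P_0)\psi_m/G_{mm}+o_p\{(nu)^{-1/2}\}.$$

*If also $\liminf_n uP_0\psi_m^2>0$, then $\sqrt n\,G_{mm}(\hat\beta_m-\tilde\beta_m)/(P_0\psi_m^2)^{1/2}$ converges in distribution to $N(0,1)$.*

For an early lag, the exponent in case (c) exceeds $1/3$ however large $m$ is. With $s=2$, $\gamma=1$ and $m=6$, the rate is $n^{-5/13}$. By comparison, the usual rate for a twice differentiable function of six doses at a point is $n^{-1/5}$. Case (d) allows exposures that never come near zero.

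### 4.3 Lower bounds

**Theorem 4.3.** *Fix $1\le m\le M$, $s>0$ and a nondegenerate distribution $F$ on $[0,1]$. There are constants $c>0$ and $C_0<\infty$ with the following property. Given $n$ and $b,u\in(0,1]$, put $\pi=F([0,b])$ and*

$$\varepsilon=c\min\big\{ub^s,\ [n(u+\pi^m/u)]^{-1/2}\big\}.\tag{9}$$

*If $m$ is late, one may instead put*

$$\varepsilon=c\min\big\{b^s,\ (n\pi^{m-1})^{-1/2}\big\}.\tag{10}$$

*Then there are laws $Q_0$ and $Q_\varepsilon$, with exposures drawn independently from $F$, that satisfy (1), (3) and Assumptions 1 and 2. They have $\tilde\beta_m=0$ and $\tilde\beta_m=\varepsilon$ respectively, and every estimator $\check\beta_m$ satisfies*

$$\max_{Q\in\{Q_0,Q_\varepsilon\}}Q^n\big(|\check\beta_m-\tilde\beta_m(Q)|\ge\varepsilon/2\big)\ge1/4.$$

*The nuisance functions of $Q_0$, used as fixed estimates, satisfy (a)–(c) of Assumption 4 and have uniform errors $O(\varepsilon)$ under both laws.*

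The last sentence shows that the bound applies within the hypotheses of Theorem 4.2, since the remainders (8) are then $O(\varepsilon^2)$. It also applies when the exposure mechanism is known. There are three consequences.

1. For $F([0,a])=a^\gamma$, the choices in Table 1 give $\varepsilon\asymp r_{nm}$. Both rates in case (c) are therefore optimal.
2. Suppose that $F([0,b])=0$ for some $b>0$. Taking $u=n^{-1/3}$ shows that the rate in case (d) is optimal. For a late lag, the two laws constructed under (10) give the same observed distribution, so $\tilde\beta_m$ is not identified.
3. Suppose only that $F(\{0\})=0$. Fix $u$ and choose $b$ with $\pi^m\le u^2$. Then $\sqrt n\,\varepsilon\ge c(2u)^{-1/2}$ for large $n$. Since $u$ is arbitrary, no delayed effect can be estimated uniformly at the root-$n$ rate, whatever the value of $s$.

The nuisance conditions can be verified on an explicit class, which gives a minimax statement with no assumptions on a learner.

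**Assumption 5 (A smooth class).** Each $L_l$ takes values in $[0,1]^{d_L}$, $d_L\ge1$, and $s>d=(K+J+1)(d_L+1)$. Let $X_l=(\bar L_l,\bar A_l)$. The measures $P(X_l\in dx,Y_l=1)$, $P(X_k\in dx,D\in dt)$ and $E[1\{X_k\in dx\}dN(t)]$, for $t\in[k,k+1)$, have densities $f_l$, $f_k^D$ and $f_k^N$. Their $s$-Hölder norms in $x$ and Lipschitz constants in $t$ are at most $C_0$. Also $f_l\ge1/C_0$ and $Ee^{N(\tau)}\le C_0$.

**Corollary 4.4.** *Let $\mathcal P$ consist of the laws satisfying (1) and Assumptions 1, 2, 3(c) with $\gamma=1$, and 5, where $C_0$ is sufficiently large. For $1\le m\le M$, the minimax rate for $\tilde\beta_m$ over $\mathcal P$ is*

$$r_{nm}=n^{-(2s+m)/(4s+3m)}\ \text{ for early lags},\qquad r_{nm}=n^{-s/(2s+m-1)}\ \text{ for late lags}.$$

*That is, with the nuisance estimates of Section S1, $\hat\beta_m-\tilde\beta_m=O_p(r_{nm})$ uniformly over $\mathcal P$. Every estimator has error at least a fixed multiple of $r_{nm}$, with probability at least $1/4$, under some law in $\mathcal P$.*

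### 4.4 Variance of $\hat\beta_m$

Let $\hat G_{mi}=P_n\hat g_{mi}$. In Theorem 4.1, the matrix $\hat G^{-1}P_n\{\hat\psi(\hat\beta)\hat\psi(\hat\beta)^\top\}\hat G^{-\top}$ consistently estimates the limiting covariance. In the last part of Theorem 4.2, $G_{mm}$ and $P_0\psi_m^2$ may be replaced by $\hat G_{mm}$ and $P_n\hat\psi_m(\hat\beta)^2$. Section S2.3 proves both statements, so Wald intervals are available without resampling.

## 5 An example with misspecified weights

Let $J=M=1$ and $K=0$. Take $A_{-1}$ and $A_0$ uniform on $\{0,1\}$ and $L_0$ uniform on $\{-1,1\}$, all independent. Given these variables, let the survival function on $[0,1]$ be

$$e^{-t}\{1+tA_{-1}L_0(1-A_0)/4\}.$$

Let events follow a conditionally independent Poisson process with rate $2+L_0-tA_{-1}/4$, stopped at death. The rate does not involve $A_0$, so $\tilde\beta_0=0$. When $A_0$ is set to zero, survivors have conditional mean $tA_{-1}/4$ for $L_0$ and hence event rate $2$. Thus $\tilde\beta_1=0$.

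The weight of Mork et al. is $w=e^{\alpha tA_0}$. Direct calculation gives $\mu_{01}=1/2$ and

$$E\{wY(t)\mid A_{-1}\}=e^{-t}Ew,\qquad E\{w\,dN(t)\mid A_{-1}\}=e^{-t}\{2Ew-tA_{-1}E(wA_0)/4\}\,dt.$$

Even with $\tilde\beta_0$ and the other nuisance functions known, their population equation for $\beta_1$ therefore has the root

$$-\frac{\int_0^1te^{(\alpha-1)t}\,dt}{4\int_0^1e^{-t}(1+e^{\alpha t})\,dt}.$$

This is negative for every $\alpha$. A randomized exposure with no delayed effect thus appears protective. The example satisfies both Assumption 3(a) and Assumption 3(b), so it falls within the model of Theorem 4.1.

## 6 Discussion

A parametric model for death is unnecessary for root-$n$ inference when zero exposure has positive probability, or when the dependence on dose is polynomial. For a continuous exposure and no functional form, dropping the model has a cost, which Table 1 and Theorem 4.3 determine.

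We do not claim semiparametric efficiency in Theorem 4.1. Products of the $\kappa_l$ may have large variance at long lags, and we have not studied finite-sample performance. The choices in case (c) use $s$ and $\gamma$. The estimators in cases (c) and (d) use a short window, so they rely heavily on the constancy of $\tilde\beta_m$ in (1). Adaptive tuning and non-administrative censoring remain to be treated.

---

# Supplementary Materials

Throughout, $C$ denotes a constant that does not depend on $n$, $b$ or $u$. Set $B_m=0$ when $m=0$ and in cases (a) and (b). For $m\ge1$ in case (c), set $B_m=ub^s$ for early lags and $B_m=b^s$ for late lags. For $m\ge1$ in case (d), set $B_m=u$.

For an early lag with $k=k_m$, every $l\in\{j+1,\ldots,k\}$ has $l^+=k$. Hence $t-l^+\le u$ on the window.

## S1 Nuisance parameter estimation

**Lemma S1.** *Suppose that (1) and Assumptions 1, 2 and 5 hold, together with Assumption 3(b), or 3(c) with $\gamma=1$. There are estimates satisfying Assumption 4 for which $R_m=o_p(n^{-1/2})+O_p(B_m^2)$, uniformly over these laws.*

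*Proof.* Partition the domain into cells with sides of order $h=n^{-1/(3s+d)}$ in $x$ and length of order $h^s$ in $t$. Estimate each density in Assumption 5 by its empirical orthogonal projection onto functions that, on each cell, are polynomials of degree $\lfloor s\rfloor$ in $x$ and constant in $t$. Taylor's theorem bounds the bias by $Ch^s$.

For $f_k^N$, give zero weight to subjects with $N(\tau)>3\log n$. By the exponential moment, this adds a bias of at most $Cn^{-2}h^{-d-s}\le C/n$. Scale the basis functions to have supremum one. Each estimated coefficient is then an average of terms whose absolute values and variances are at most $Ch^{-d-s}\log n$. Bernstein's inequality and a union bound over cells give uniform error $O_p(\varrho_n)$, where

$$\varrho_n=n^{-s/(3s+d)}\log n=o(n^{-1/4}).$$

For $l<0$, take $\hat f_l$ to be the marginal of $\hat f_0$.

By (2),

$$S_k=1-\frac1{f_k}\int_k^tf_k^D\,dt',\qquad S_k\lambda_k=\frac{f_k^N}{f_k},$$

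and for $l<k$, integrating over $(L_{l+1},A_{l+1})$,

$$S_l=\frac1{f_l}\int S_{l+1}^0f_{l+1},\qquad S_l\lambda_l=\frac1{f_l}\int S_{l+1}^0\eta_{l+1}f_{l+1}.$$

Proceeding backwards, these formulas give continuous versions of $S_l$ and $\lambda_l$. Their values at $A_l=0$ are $S_l^0$ and $\eta_l$, by Assumption 3 and (1). Writing $f(a\mid H_l)$ for the conditional exposure density obtained from $f_l$, we also have

$$\mu_{km}=\frac{\int aS_jf_j\,da}{\int S_jf_j\,da},\qquad\Gamma_l=\int_0^1z(x)z(x)^\top f(bx\mid H_l)\,dx.$$

Substitute the estimated densities. All true denominators, and the eigenvalues of $\Gamma_l$, are bounded below. Every resulting nuisance estimate therefore has uniform error $O_p(\varrho_n)$.

With probability tending to one, the first formula gives $|\hat S_k-1|\le C(t-k)$. When $k=0$, this bound passes to $l<0$ by averaging. For the remaining $l$ we have $t-l^+\ge1$, so boundedness suffices. This proves Assumption 4(a) and (b).

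Finally, replace $\log\hat v_l$ on $[0,b]$ by its $L^2[0,b]$ projection onto the span of $a,\ldots,a^q$. By rescaling, the supremum operator norm of this projection does not depend on $b$. Assumption 4(b) is preserved, 4(c) now holds, and by Assumption 3 the error is $O_p(\varrho_n+B_m)$. Substitution into (8) completes the proof. ∎

## S2 Asymptotics: upper bounds

In Sections S2.1 and S2.2 we condition on a training sample for which Assumption 4(a)–(c) hold. All estimating functions are evaluated at $\tilde\beta$. It is enough to treat one $k\in\mathcal K$.

### S2.1 Bias of the estimating function

**Lemma S2.** *We have $P_0\psi_m=0$ and $|P_0\hat\psi_m|\le C(R_m+B_m)$.*

*Proof.* Let $\delta_l=\log(\hat v_l/v_l)$. It is bounded, and $|\delta_l|\le C|\hat v_l-v_l|$. We claim that

$$|E(\kappa_l\delta_l\mid H_l)|\le CB_m.\tag{S1}$$

In case (a), $\delta_l=0$ when $A_l=0$, by consistency and Assumption 4(c). In cases (b) and (c), (4) removes the polynomial part of $\delta_l$. Nothing remains in case (b), and the remainder in case (c) is at most $C_0(t-l^+)b^s$ on the support of $\kappa_l$. In case (d), $|\delta_l|\le Cu$. This proves (S1).

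*The survival pseudo-outcomes.* Put $\tau_l=E(\hat T_l\mid H_l)-S_l^0$ and $\tau_{k+1}=0$. By (2), $E(\hat T_{l+1}\mid H_l^A)=S_l+E(\tau_{l+1}\mid H_l^A)$. Since $\hat v_lS_l=S_l^0e^{\delta_l}$, recursion (5) gives

$$\tau_l=(\hat S_l^0-S_l^0)E(\kappa_l-\hat\kappa_l\mid H_l)+S_l^0E\{\hat\kappa_l(e^{\delta_l}-1)\mid H_l\}+E(\hat\kappa_l\hat v_l\tau_{l+1}\mid H_l).\tag{S2}$$

The middle term vanishes in case (a). Otherwise write

$$\hat\kappa_l(e^{\delta_l}-1)=(\hat\kappa_l-\kappa_l)(e^{\delta_l}-1)+\kappa_l(e^{\delta_l}-1-\delta_l)+\kappa_l\delta_l.$$

We have $|\hat\kappa_l-\kappa_l|\le CI_l|\hat\theta_l-\theta_l|$ and $|\kappa_l|+|\hat\kappa_l|\le C(1+I_l)$. Together with (S1), this yields

$$|\tau_l|\le CE\{(1+I_l)(x_l+|\tau_{l+1}|)\mid H_l\},$$

where $x_l=|\hat\theta_l-\theta_l|(|\hat S_l^0-S_l^0|+|\delta_l|)+\delta_l^2+B_m$. The terms involving $\delta_l$ are absent in case (a). Every factor of $\Omega$ is at least one, so iteration gives

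$$P_0|\tau_l|\le C\sum_{i=l}^kP_0(\Omega x_i).\tag{S3}$$

*The rate residuals.* Let $\hat\lambda_l=\hat\eta_l+\tilde\beta_{k-l}A_l$ and $\nu_l=\eta_l-\hat\eta_l$. The expression in braces in (6), with estimates inserted, is $dU_j$, where

$$dU_k=dN-Y(t)\hat\lambda_k\,dt,\qquad dU_l=\hat v_{l+1}\,dU_{l+1}+\hat T_{l+1}(\hat\eta_{l+1}-\hat\lambda_l)\,dt.$$

Define $\zeta_l$ by $E(dU_l\mid H_l^A)=(S_l\nu_l+\zeta_l)dt$. By (2), $\zeta_k=0$ and $E\{S_{l+1}^0(\eta_{l+1}-\hat\lambda_l)\mid H_l^A\}=S_l\nu_l$. Therefore

$$\zeta_l=E\big\{S_{l+1}^0(e^{\delta_{l+1}}-1)\nu_{l+1}+\hat v_{l+1}\zeta_{l+1}+\tau_{l+1}(\hat\eta_{l+1}-\hat\lambda_l)\mid H_l^A\big\},\tag{S4}$$

and so $P_0|\zeta_j|\le C\sum_{l=j+1}^kP_0(|\delta_l\nu_l|+|\tau_l|)$.

The definition of $\mu_{km}$ gives $E(\Delta_{km}S_j\mid H_j)=0$. Hence

$$P_0(\hat\Delta_{km}\,dU_j)=P_0\{(\mu_{km}-\hat\mu_{km})S_j\nu_j+\hat\Delta_{km}\zeta_j\}\,dt.$$

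Average over the window and apply (S3) and the Cauchy–Schwarz inequality to obtain the stated bound.

The identities (S2) and (S4) also hold when the estimates are replaced by the true functions. In that case all $\tau_l$ and $\zeta_l$ vanish, and $P_0\psi_m=0$. ∎

### S2.2 Moment bounds

Let $e$ be the sum of the five errors. For $p=2,3$ put

$$\Lambda_p=u^{1-p}+u\pi^{-(p-1)m}+1\{m\text{ is late}\}\,\pi^{-(p-1)(m-1)}.$$

**Lemma S3.** *For $p=2,3$ and $i\le m$,*

$$P_0|\psi_m|^p\le C\Lambda_p,\quad P_0(\hat\psi_m-\psi_m)^2\le C\Lambda_2\sqrt e,\quad P_0\hat g_{mi}^2\le C\Lambda_2,\quad P_0|\hat g_{mi}-g_{mi}|\le Ce.$$

*Moreover, $|G_{mi}|\le C$ and $G_{mm}\ge1/C$.*

*Proof.* Let $\omega(t)$ be the sum of the absolute pointwise nuisance errors. It is bounded, it is a function of $(t,H_k^A)$, and $u^{-1}\int_k^{k+u}P_0(\Omega\omega)\,dt\le Ce$. Recursion (5) gives

$$\begin{aligned}|T_l|&\le C(1+I_l)(1+|T_{l+1}|),\\|\hat T_l-T_l|&\le C(1+I_l)\{\omega(1+|T_{l+1}|)+|\hat T_{l+1}-T_{l+1}|\},\end{aligned}\tag{S5}$$

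and the first inequality also holds for $\hat T$. Thus $|T_l|+|\hat T_l|\le C\Omega$ and $|\hat T_l-T_l|\le C\Omega\omega$. The contribution of period $k$ to $g_{mi}$ is

$$u^{-1}\int_k^{k+u}\Delta_{km}W_{k-i}T_{k-i+1}A_{k-i}\,dt.$$

This proves the bounds on $|G_{mi}|$ and $P_0|\hat g_{mi}-g_{mi}|$. For $i=m$, the integrand has mean

$$P_0(S_j\Delta_{km}A_j)=P_0(S_j\Delta_{km}^2)\ge e^{-C_0\tau}E\{Y_j\operatorname{Var}(A_j\mid H_j)\},$$

which bounds $G_{mm}$ below.

For higher moments we use the rarity of deaths in a short window. Put $\rho=\sqrt u+1\{k\le D<k+u\}$. By Assumption 2, $E(\rho^p\mid H_k^A)\le Cu$ for $p=2,3$.

Consider first the indices with $l^+=k$. On $\{Y_k=1\}$, rewrite (5) as

$$T_l-1=(1-\kappa_l)(S_l^0-1)+\kappa_l(v_l-1)+\kappa_lv_l(T_{l+1}-1),\qquad|T_{k+1}-1|\le\rho.$$

Here $S_l^0-1$, $v_l-1$ and their estimates are $O(u)$. Their errors are therefore at most $C\min(u,\omega)\le C\sqrt{u\omega}$. Backward induction gives

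$$|T_l-1|+|\hat T_l-1|\le C\rho\prod_{i=l}^k(1+I_i),\qquad|\hat T_l-T_l|\le C\rho\sqrt\omega\prod_{i=l}^k(1+I_i).$$

On $\{Y_k=0\}$ we have $T_k=\hat T_k=0$.

If $k=0$ or $m\le1$, no other indices occur, and we set $\Omega'=1$. Otherwise set $\Omega'=\prod_{j<l<k}(1+I_l)$ and continue backwards with (S5). In either case,

$$|T_l|+|\hat T_l|\le C\Xi,\qquad|\hat T_l-T_l|\le C\Xi\sqrt\omega,\qquad\Xi=\Omega'+\Omega\rho.$$

Since $1+I_l\le2/\pi$,

$$E(\Xi^p\mid H_k^A)\le C\Omega\{(\Omega')^{p-1}+u\Omega^{p-1}\}\le C\Lambda_p\Omega.$$

Jensen's inequality over the window now gives the required bounds for $\hat g_{mi}$ and for the $dt$ parts of $\psi_m$ and $\hat\psi_m-\psi_m$.

The $dN$ part of $\psi_m$ is at most $Cu^{-1}\int_k^{k+u}dN$ in absolute value. As the count is an integer, its $p$th moment is at most $Cu^{1-p}$. For the difference, let $X=\int_k^{k+u}\omega\,dN$. The bounded rate gives $P_0X\le Cue$, and Assumption 2 gives $P_0X^3\le Cu$. Hence

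$$u^{-2}P_0X^2\le u^{-2}(P_0X\cdot P_0X^3)^{1/2}\le Cu^{-1}\sqrt e.\qquad∎$$

### S2.3 Proofs of Theorems 4.1 and 4.2

For each row of Table 1, substitution shows that $B_m+(\Lambda_2/n)^{1/2}\le Cr_{nm}$. Specifically:

- For an early lag in case (c), $\pi^m=u^2$, $\Lambda_2=2/u$ and $ub^s=(nu)^{-1/2}$.
- For a late lag, $u=\pi$, $\Lambda_2\le3\pi^{1-m}$ and $b^s=(n\pi^{m-1})^{-1/2}$.
- In case (d), $\Lambda_2\le2/u$ and $u=(nu)^{-1/2}$.

In the remaining cases $B_m=0$ and $\Lambda_2$ is bounded.

Apply Chebyshev's inequality in each fold, conditionally on its training sample. Lemmas S2 and S3 give $\hat G_{mi}=G_{mi}+o_p(1)$. Since (7) is linear, they also give

$$\sum_{i=0}^m\hat G_{mi}(\hat\beta_i-\tilde\beta_i)=P_n\hat\psi_m(\tilde\beta)=(P_n-P_0)\psi_m+O_p(R_m+B_m)+o_p\{(\Lambda_2/n)^{1/2}\}.\tag{S6}$$

In cases (a) and (b), $\psi$ and $G$ do not depend on $n$, and $G$ is triangular with positive diagonal. Stacking (S6) over $m$ proves Theorem 4.1.

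In cases (c) and (d), $r_{ni}\le r_{nm}$ for $i\le m$. Indeed, both exponents in case (c) decrease with the lag, and for $m\ge2$ the late exponent is smaller than the early one. Induction on the lag in (S6) proves the first assertion of Theorem 4.2.

With the smaller window, $(nu)^{-1/2}=r_{nm}\sqrt{\log n}$ and $\Lambda_2\le2/u$, so (S6) still holds. The terms $B_m$, $R_m$ and $\hat\beta_i-\tilde\beta_i$ for $i<m$ are all $O_p(r_{nm})$, hence negligible. This proves the expansion.

Under the variance condition, the Lyapunov ratio satisfies

$$\frac{P_0|\psi_m|^3}{\sqrt n\,(P_0\psi_m^2)^{3/2}}\le\frac{C\Lambda_3u^{3/2}}{\sqrt n}.\tag{S7}$$

The right side is $O\{(nu^3)^{-1/2}\}$ in case (c) and $O\{(nu)^{-1/2}\}$ in case (d). Both tend to zero, and asymptotic normality follows.

For Section 4.4, Lemma S3 and Markov's inequality give

$$P_n\{\hat\psi_m(\hat\beta)-\psi_m\}^2\le2P_n\{\hat\psi_m(\tilde\beta)-\psi_m\}^2+C\sum_{i\le m}(\hat\beta_i-\tilde\beta_i)^2P_n\hat g_{mi}^2=o_p(\Lambda_2).$$

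The law of large numbers completes the argument in the setting of Theorem 4.1. In that of Theorem 4.2, the von Bahr–Esseen inequality gives $E|P_n\psi_m^2-P_0\psi_m^2|^{3/2}\le Cn^{-1/2}P_0|\psi_m|^3$. By (S7), $P_n\psi_m^2/P_0\psi_m^2\to1$ in probability. ∎

## S3 Asymptotics: lower bounds

### S3.1 Construction

Let the $A_l$ have law $F$ and the $L_l$ be uniform on $[0,1]^{d_L}$, all independent. Put $Z_l=\sqrt3(2L_{l1}-1)$, which has mean zero and variance one. Fix an infinitely differentiable nondecreasing function $\chi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $\chi(x)\le Cx^s$ for $x\ge0$.

For $k_m\le k\le K$, define

$$\begin{aligned}\chi_k(t)&=\chi\{(t-k)/u\},&\mathcal I_k&=\{k-m+1,\ldots,k\}&&\text{under (9)},\\\chi_k(t)&=\chi(t-k+1),&\mathcal I_k&=\{k-m+1,\ldots,k-1\}&&\text{under (10)},\end{aligned}$$

and

$$\xi_k(t)=\varepsilon A_{k-m}Z_{k-m+1}\chi_k(t)\prod_{i\in\mathcal I_k}\{1-\chi(A_i/b)\}.$$

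In both versions $\xi_k(0)=0$, and $\xi_k(t)$ involves only variables with index at most $\lfloor t\rfloor$. Under (10), this uses $k_m\ge1$ and $m\ge2$. With a dot for the time derivative, $|\varepsilon\dot\chi_k|\le Ccb^s$.

Under $Q_\varepsilon$, given all exposures and covariates, let $D$ have survival function

$$\Sigma(t)=e^{-t}\prod_{k=k_m}^K\{1+\xi_k(t)\}.$$

For small $c$, its hazard $1-\sum_k\dot\xi_k/(1+\xi_k)$ lies in $[1/2,3/2]$. Let $N$ be a conditionally independent Poisson process, stopped at $D$. Its rate $\lambda^*(t)$ is $2$ for $t<k_m$, and

$$\lambda^*(t)=2+Z_{k-m+1}+\varepsilon A_{k-m}\{1-\chi_k(t)\},\qquad t\in[k,k+1),\ k\ge k_m.$$

This rate is bounded above and is at least $2-\sqrt3$.

Generate $D$ by inverting $\Sigma$ at a uniform variable, and $N$ by time-changing a unit Poisson process. Define counterfactuals by changing exposures in these formulas, keeping the covariates and both sources of randomness fixed. Assumption 1 holds by construction. The law $Q_0$ is obtained by setting $\varepsilon=0$.

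### S3.2 Verification of the model

Fix $l$ and set later exposures to zero. Given $H_l^A$ and survival to $t$, the law of $(Z_i)_{i>l}$ is its original law reweighted by $\Sigma(t)$. Each factor $1+\xi_k(t)$ involves a different $Z_i$, so these variables remain independent.

For $t<k_m$ all rates equal $2$, and only lags below $m$ occur. Now let $t\in[k,k+1)$ with $k\ge k_m$, and put $j=k-m$. There are three cases.

- If $l>j$, then $\lambda^*(t)$ is a function of $H_l$ and is unchanged by removing $A_l$. The effect at lag $k-l$ is zero.
- If $l=j$, the factor involving $Z_{j+1}$ is $1+\varepsilon A_jZ_{j+1}\chi_k(t)$. The mean of $Z_{j+1}$ among survivors is therefore $\varepsilon A_j\chi_k(t)$, and their event rate is $2+\varepsilon A_j$. Removing $A_j$ changes it to $2$.
- If $l<j$, then $A_j$ is zero under both regimes being compared, and both rates are $2$.

Thus (1) holds in every period, with $\tilde\beta_m=\varepsilon$ and all other effects zero.

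Integrating out the $Z_i$ with $i>l$ gives

$$S_l(t)=e^{-(t-l^+)}\prod_{k':\,k'-m<l}\frac{1+\xi_{k'}(t)}{1+\xi_{k'}(l^+)},\tag{S8}$$

where exposures after period $l$ are zero. The function $S_l^0$ is the same expression at $A_l=0$. In (S8), $A_l$ occurs only through $1-\chi(A_l/b)$. The hazards of $S_l$ and $S_l^0$ therefore differ by at most $Ccb^s\chi(A_l/b)\le CcA_l^s$. Integrating proves (3), with all $\alpha_{li}=0$.

Assumption 2 follows from the bounds on the hazard and the rate, the Poisson moment formula, and the nondegeneracy of $F$.

Under $Q_0$ we have $v_l=1$ and $S_l^0=e^{-(t-l^+)}$. By (S8) and the three cases above, $S_l$, $S_l^0$, $v_l$, $\eta_l$ and $\mu_{km}$ differ between the two laws by $O(\varepsilon)$ uniformly. The $\theta_l$ agree. This proves the last assertion of Theorem 4.3.

### S3.3 Proofs of Theorem 4.3 and Corollary 4.4

Reveal all exposures, all covariates and the unstopped Poisson process. This can only increase the Kullback–Leibler divergence. For counting processes with intensities $a_1$ and $a_0$, the likelihood formula (Andersen et al., 1993, Section II.7) gives the divergence

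$$E_1\int\{a_1\log(a_1/a_0)-a_1+a_0\}\,dt.$$

The integrand is at most $(a_1-a_0)^2/a_0$. Applying this to deaths and to recurrent events, the divergence between the observed laws of one subject is at most

$$C\sum_{k=k_m}^K\Big[E\int_0^\tau\dot\xi_k(t)^2\,dt+\varepsilon^2\int_k^{k+1}\{1-\chi_k(t)\}^2\,dt\Big].$$

We have $1-\chi(A_i/b)\le1\{A_i\le b\}$. The bound is therefore at most $C\varepsilon^2(\pi^m/u+u)$ under (9), and at most $C\varepsilon^2\pi^{m-1}$ under (10). In particular it vanishes under (10) when $\pi=0$.

For small $c$, the divergence for $n$ subjects is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. Applying this to the test $1\{\check\beta_m\ge\varepsilon/2\}$ proves Theorem 4.3.

For the upper bound in Corollary 4.4, combine Lemma S1 with Theorem 4.2. The bounds in Sections S1 and S2 depend only on the constants defining $\mathcal P$, so the conclusion is uniform.

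For the lower bound, take $F$ uniform and use Table 1, with (9) for early lags and (10) for late lags. It remains to check Assumption 5. The densities are

$$f_l=\Sigma(l^+),\qquad f_k^D=-\dot\Sigma,\qquad f_k^N=\lambda^*\Sigma.$$

Every $x$-derivative of order $i$ of $\xi_k$ or $\dot\xi_k$ is $O(b^{s-i})$. Their $s$-Hölder norms are therefore bounded, and so are those of the three densities.

In time, $\dot\xi_k$ and $\varepsilon\dot\chi_k$ are bounded. Under (10), so is $\ddot\xi_k$. Under (9), $\ddot\xi_k=O(b^s/u)=O(b^{s-m/2})$, which is bounded because $s>d>m$. The densities are thus uniformly Lipschitz in time within each period.

Finally, $f_l\ge e^{-3\tau/2}$, and $N(\tau)$ is dominated by a Poisson variable with bounded mean. Both laws belong to $\mathcal P$ when $C_0$ is sufficiently large, and Theorem 4.3 applies with $\varepsilon\asymp r_{nm}$. ∎
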